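\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\betah}{\hat{\beta}}
\newcommand{\cO}{\mathcal{O}}

\title{\Large Influential subsets in equivariant Passing--Bablok regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The influence scores of Raymaekers and Dufey show, in quasilinear time, how each single observation affects the equivariant Passing--Bablok slope. We consider groups of observations, and ask for the smallest number $\kappa$ of deletions that raises the slope to a given target. Our only assumption is that the $n$ data points are distinct. We prove that the influence scores, evaluated at the target, determine $\kappa$ up to rounding and a factor $1+\sqrt2$, and that no function of these scores achieves a smaller factor. The proof rests on an asymptotically sharp square-root law: a Kendall correlation $\tau>0$ of untied data can always be made nonpositive by deleting at most $\lceil n\sqrt\tau\,\rceil$ points. Next, we compute $\kappa$ and an optimal subset exactly in $\cO(n\log n)+\kappa^{\cO(\kappa)}n$ time, which is quasilinear whenever $\kappa$ is bounded. Finally, for every fixed $\varepsilon>0$ and whatever the size of $\kappa$, a randomized algorithm reaches the target in $n^{1+o(1)}$ expected time, using at most $(1+\varepsilon)\kappa$ deletions with high probability.
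\end{abstract}

\clearpage

\section{Introduction}

The regression procedure of \citet{passing1983} is widely used to compare two measurement methods that are both subject to error. Its equivariant version (ePB), due to \citet{bablok1988}, estimates the slope by the median of the absolute pairwise slopes. \citet{dufey2020} showed that this is the slope at which Kendall's correlation of the scaled and rotated data vanishes. \citet{raymaekers2022} computed it in $\cO(n\log n)$ expected time, and obtained an influence score for every observation at the same cost.

These scores describe the removal of one observation. In the large clinical data set of \citet{raymaekers2022}, however, the irregularity they revealed was a whole group of observations from one testing center. This raises two questions. How much do the individual scores say about the joint influence of a group? And can the most influential group be found about as quickly as the estimate itself? To be specific, suppose that a comparison study is accepted because its slope lies below a limit $b$. We would like to know the smallest number $\kappa$ of samples whose removal would have brought the slope up to $b$. Inspecting all subsets takes of the order of $n^\kappa$ refits, which for $n=50\,000$ is already out of reach at $\kappa=3$.

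Questions of this type have recently been studied under the name of robustness auditing. \citet{broderick2020} approximate the effect of a group by adding up individual influences, and \citet{huang2024} show how such approximations can fail. For least squares, \citet{moitra2022} study a fractional version in low dimension, and \citet{freund2023} give nearly linear exact algorithms for special designs. \citet{rubinstein2024} compute certified bounds in roughly quadratic time, which are nearly tight under distributional assumptions. See also \citet{konrad2026} for recent work on most influential sets. For rank methods, the closest work known to us is the tau-path of \citet{yu2011}, which searches for subsamples with a large Kendall correlation. We know of no earlier published guarantees for the ePB slope.

We answer both questions for arbitrary data sets of distinct points. First, the scores at the target $b$ determine $\kappa$ up to rounding and a factor $1+\sqrt2$, and this factor is optimal. The main ingredient is an extremal result on Kendall's correlation, which we call the square-root law. Second, $\kappa$ can be computed exactly in $\cO(n\log n)+\kappa^{\cO(\kappa)}n$ time, so that the size of the group no longer appears in the exponent of $n$. Third, these two results lead to a randomized approximation of $\kappa$ within any fixed factor $1+\varepsilon$ in $n^{1+o(1)}$ expected time. The error is relative to $\kappa$, so the guarantee remains informative when a tiny fraction of the data decides the outcome.

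Section \ref{sec:methodology} states the results and describes the algorithms. Section \ref{sec:examples} gives examples, including those which show that the constants are sharp, and Section \ref{sec:conclusion} discusses the scope of the results. The remaining proofs are in the supplementary material at the end of the paper.

\section{Methodology}\label{sec:methodology}

\subsection{Deletions in equivariant Passing--Bablok regression}

Let $V$ be a set of $n\ge2$ distinct points $(x_i,y_i)$. Ties in $x$ alone or in $y$ alone are allowed. Put $s_{ij}=(y_j-y_i)/(x_j-x_i)$, with $|s_{ij}|=\infty$ if $x_i=x_j$. For $R\subseteq V$ and $K=\binom{|R|}{2}$, the ePB slope $\betah(R)$ is the upper median of the absolute slopes within $R$, that is, the $(\lfloor K/2\rfloor+1)$-th smallest. We set $\betah(R)=\infty$ if $|R|\le1$. Given a finite target $b>\betah(V)$, we say that $S\subseteq V$ \emph{reaches the target} if $\betah(V\setminus S)\ge b$, and we define
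\[
\kappa=\min\{|S| : S \text{ reaches the target}\}.
\]
Thus $1\le\kappa\le n-1$. Interchanging $x$ and $y$ gives the corresponding problem of decreasing the lower median. Running times count arithmetic operations and comparisons.

Following \citet{dufey2020}, we rotate the data to $u_i=bx_i+y_i$ and $v_i=bx_i-y_i$. Then
\[
(u_j-u_i)(v_j-v_i)=b^2(x_j-x_i)^2-(y_j-y_i)^2,
\]
which is positive exactly when $|s_{ij}|<b$. We replace $u$ and $v$ by their ranks, breaking ties in $u$ by decreasing $v$ and ties in $v$ by decreasing $u$. Words such as ``left'' and ``above'' refer to the $(u,v)$-plane. Write $i\preceq j$ if $u_i\le u_j$ and $v_i\le v_j$. Two different points are \emph{concordant} if they are comparable in this order, which happens exactly when $|s_{ij}|<b$, and \emph{discordant} otherwise. A \emph{chain} is a pairwise concordant set, and an \emph{antichain} is a pairwise discordant set. As the rotation is invertible, every configuration of ranks comes from some data set.

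Let $a_{ij}=1$ for concordant pairs and $a_{ij}=-1$ for discordant pairs. With $c(R)$ the number of concordant pairs in $R$, define
\[
D(R)=\sum_{\{i,j\}\subseteq R}a_{ij}=2c(R)-\binom{|R|}{2},\qquad D=D(V),\qquad D_i=\sum_{j\ne i}a_{ij}.
\]
Then $\tau=D/\binom n2$ is Kendall's correlation of $u$ and $v$. We call the $D_i$ the \emph{scores}. Apart from the treatment of slopes equal to $b$, the number $-D_i/\binom n2$ is the counting formula for the influence score of \citet{raymaekers2022}, with $b$ in the place of $\betah$. As they show, all scores can be computed together in $\cO(n\log n)$ time.

We have $\betah(R)\ge b$ exactly when at most half of the pairs in $R$ are concordant. Hence $D>0$, and $S$ reaches the target exactly when
\begin{equation}\label{eq:delete}
D(V\setminus S)=D-\sum_{i\in S}D_i+D(S)
\end{equation}
is nonpositive. Our results on $\kappa$ use only this formulation. They therefore also apply to Kendall's correlation itself and, with $(u,v)=(x,bx-y)$, to the Theil--Sen slope of data with distinct abscissas.

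\subsection{A square-root law}

The interaction term $D(S)$ in Equation \ref{eq:delete} lies between $-\binom k2$ and $\binom k2$ when $|S|=k$. If the scores are negligible, $k$ deletions can therefore reduce $D$ by about $k^2/2$ at best. Our first result says that this best case can be matched in every data set.

\begin{proposition}\label{prop:sqrt}
We have
\[
\kappa\le\big\lceil\sqrt{2D}\,\big\rceil\le\big\lceil n\sqrt\tau\,\big\rceil,
\]
and a set of at most $\lceil\sqrt{2D}\,\rceil$ points that reaches the target can be found in $\cO(n\log^2n)$ time. For every $\tau_0\in(0,1]$ there are data sets with $n\to\infty$, $\tau\to\tau_0$ and $\kappa/n\to\sqrt{\tau_0}$.
\end{proposition}

In terms of the original data, deleting a well chosen fraction $\delta$ of the observations moves the ePB slope at least to about the $(1+\delta^2)/2$ quantile of the absolute slopes. The proof splits the plane at the two medians, and shows that one can always afford to delete all or part of the upper right or the lower left quadrant.

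\subsection{What the influence scores determine}

Sort the scores as $D_{(1)}\ge\dots\ge D_{(n)}$ and put
\[
k_0=\min\Big\{k : D_{(1)}+\dots+D_{(k)}+\binom k2\ge D\Big\}.
\]
Since $2D=\sum_iD_i$, the number $k_0$ is well defined and depends on the scores only. It takes $\cO(n\log n)$ time to compute.

\begin{proposition}\label{prop:scores}
The following statements hold.
\begin{enumerate}
\item For every data set, $k_0\le\kappa\le\lceil(1+\sqrt2)k_0\rceil$. A set that reaches the target and satisfies this upper bound can be found in $\cO(n\log^2n)$ time.
\item For every $k\ge34$ there are two data sets with the same vector of scores, one with $\kappa\le k$ and the other with $\kappa>(1+\sqrt2)k-3$.
\end{enumerate}
\end{proposition}

The lower bound $k_0$ combines the first-order term with a bound on the remainder, as \citet{rubinstein2024} do for least squares. The square-root law is what makes it accurate on all data sets. By the second statement, any better guarantee has to use more than the scores at $b$.

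\subsection{Exact computation for small subsets}

\subsubsection{Reduction to few weights}\label{sec:weights}

Fix $k$ and call a set of $k$ points a $k$-set. By Equation \ref{eq:delete}, every $k$-set satisfies $D(V\setminus S)=D-\binom k2-2F(S)$, where
\begin{equation}\label{eq:F}
F(S)=\sum_{i\in S}w_i-c(S)
\end{equation}
and $w_i=D_i/2$. We thus want to maximize $F$.

We begin with an exchange argument of a kind familiar from partial covering problems \citep[cf.][]{amini2011}. Replacing a point of $S$ by a point whose weight is larger by at least $k$ increases $F$, because it creates at most $k-1$ concordant pairs. Let $\theta$ be the $k$-th largest weight. A $k$-set containing a point of weight at most $\theta-k$ misses one of the $k$ heaviest points, and so it is not optimal. We can therefore discard all points of weight at most $\theta-k$. Since all $D_i$ have the parity of $n-1$, the remaining weights take at most $k$ values in $(\theta-k,\theta]$, and at most $k-1$ values above $\theta$.

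This bounds the number of weights, but nearly all $n$ points may remain. We now maximize $F$ for arbitrary real weights that take at most $L$ different values.

\subsubsection{Description of the algorithm}

The algorithm tries to confine the points of an optimal set, one after the other, to chains. A \emph{state} of depth $j$ consists of chains $C_1,\dots,C_j$ and a \emph{pattern}. Each chain has constant weight, and the chains may overlap. The pattern is a pair of linear orders on the labels $1,\dots,j$. Two labels are called concordant if both orders rank them in the same way, and discordant otherwise. A \emph{realization} is a tuple $\sigma\in C_1\times\dots\times C_j$ of distinct points whose orders in $u$ and in $v$ are those of the pattern. All realizations of a state have the same value of $F$, which we denote by $F_0$.

An \emph{extension} of the state consists of a weight $\omega$ and a position for the label $j+1$ in each of the two orders. Let $\gamma$ be the number of labels concordant with $j+1$. A realization $\sigma$ is a \emph{witness} for a point $e$ if $(\sigma_1,\dots,\sigma_j,e)$ are distinct and have the extended pattern. Let $E$ be the set of points of weight $\omega$ that have a witness. The key step is the following dichotomy, in which the points are assumed to be sorted in both coordinates.

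\begin{proposition}\label{prop:dichotomy}
Given a state of depth $j<k$ and an extension, we can compute in $\cO(k^3n)$ time one of the following:
\begin{enumerate}
\item a partition of $E$ into fewer than $2k^2$ chains;
\item a $k$-set $S$ with $F(S)\ge F_0+(k-j)(\omega-\gamma)$.
\end{enumerate}
\end{proposition}

The second case arises when $E$ contains a long antichain. Its points may all have different witnesses. We show that these can be merged into one tuple which serves $k$ of the points at once.

We start from the empty state and apply Proposition \ref{prop:dichotomy} to every extension. In the first case, each chain of the partition is taken in turn as $C_{j+1}$, and we continue recursively. In the second case we record $S$ and do not pursue this extension. At depth $k$ we record one realization. The output is the best recorded set.

\begin{proposition}\label{prop:exact}
For weights with at most $L$ values, the algorithm returns a $k$-set maximizing $F$ in $\cO\big((2k^4L)^kk^3n\big)$ time after sorting. In particular, a $k$-set minimizing $D(V\setminus S)$ can be found deterministically in $\cO(n\log n)+k^{\cO(k)}n$ time.
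\end{proposition}

\begin{corollary}\label{cor:exact}
A smallest set that reaches the target can be found in $\cO(n\log n)+\kappa^{\cO(\kappa)}n$ time. For every fixed $k\le n-2$, a $k$-set $S$ maximizing $\betah(V\setminus S)$ can be found in $\cO(n\log^2n)$ expected time.
\end{corollary}

\subsection{Approximation for subsets of any size}

When $k$ is large, we run the exact algorithm on a random subsample, chosen so that an optimal $k$-set keeps only $\cO(\log\log n)$ of its points. Such a thin subsample can contain accidental clusters which stand for no real group in the data, so we first prune these. We then expand the optimum of the subsample to a $k$-set. This set may miss the target by a small multiple of $k^2$ pairs, and the square-root law closes the gap with a small multiple of $k$ further deletions.

\begin{proposition}\label{prop:approx}
For every fixed $\varepsilon>0$ there is a randomized algorithm with expected running time
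\[
n\,(\log n)^{\cO(\log\log\log n)}=n^{1+o(1)}
\]
that always returns a set $S$ reaching the target, and for which $|S|\le(1+\varepsilon)\kappa$ with probability at least $1-1/n$. The implied constant depends only on $\varepsilon$.
\end{proposition}

\section{Examples}\label{sec:examples}

\subsection{Data on which the square-root law is tight}\label{sec:tight}

Take the points $(0,0)$, $(0,1)$, $(2,0)$, $(2,1)$ and the target $b=1$. The absolute slopes are $0,0,\frac12,\frac12,\infty,\infty$, so $\betah=\frac12$ and $D=2$. No single deletion changes the estimate, whereas deleting the first two points reaches the target. Hence $\kappa=2=\sqrt{2D}$.

For large examples, take two chains of sizes $n_1\ge n_2$, with all pairs between them discordant. Then $2D=(n_1-n_2)^2-(n_1+n_2)$, and the same formula holds for every subset. To reach the target, the difference of the sizes must be brought down to at most $\sqrt n$. Therefore
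\[
\kappa\ge n_1-n_2-\sqrt n\ge\sqrt{2D}-\sqrt n .
\]
Choosing $n_1-n_2\sim n\sqrt{\tau_0}$ gives the last statement of Proposition \ref{prop:sqrt}.

\subsection{Equal scores with different joint influence}\label{sec:twins}

Let $R$ consist of two antichains $P$ and $Q$ of $N$ points each, with $P$ above and to the right of $Q$. A subset with $n_1$ points in $P$ and $n_2$ points in $Q$ has $2D=n_1+n_2-(n_1-n_2)^2$. Thus $D(R)=N$, and
\begin{equation}\label{eq:flat}
D(R\setminus S)\ge N-j(j+1)/2\qquad\text{if }|S|=j,
\end{equation}
with equality for $S\subseteq P$. All scores of $R$ equal $1$. Adding up scores suggests that $N$ deletions are needed, while about $\sqrt{2N}$ are enough.

Now let $k\ge34$ and $N=k(k-1)$. Let $W$ be the $k-1$ lowest, and hence rightmost, points of $Q$. Let $Z$ be the $k$ highest, and hence leftmost, points of $P$. We form two data sets by adding a set $H$ of $k$ points to the left of $R$.
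\begin{itemize}
\item In data set A, the set $H$ is a chain lying above $W$ and below $R\setminus W$.
\item In data set B, the set $H$ is an antichain lying below all of $R$. In addition, the points of $Z$ are moved horizontally so that they form a chain, to the right of $Q\setminus W$ and to the left of $W$.
\end{itemize}
In passing from A to B, the pairs within $H$ and those between $Z$ and $W$ become discordant. The pairs within $Z$ and those between $H$ and $W$ become concordant. No other pair changes. Each point of $H\cup Z$ gains and loses $k-1$ concordant partners, and each point of $W$ gains and loses $k$. The two data sets therefore have the same scores.

Deleting $H$ from B leaves a set with $D=N+2\binom k2-2k(k-1)=0$. So $\kappa\le k$ for B.

For A, suppose that a set of at most $3k$ points reaches the target. Say that it contains $j$ points of $R$ and leaves $h$ points of $H$. The pairs formed by a remaining point of $H$ with the remaining points of $R$ contribute at least $2N-2(k-1)-j\ge2N-5k>0$. Pairs within $H$ contribute positively. By Equation \ref{eq:flat},
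\[
j(j+1)/2\ge N+h(2N-5k).
\]
If $h\ge2$, then $j\le3k$ gives $(9k^2+3k)/2\ge5k^2-15k$, which is false for $k\ge34$. Hence $h\le1$. Moreover $(j+1)^2>2k(k-1)\ge(\sqrt2k-1)^2$, so $j>\sqrt2k-2$. The deleted set has $k-h+j>(1+\sqrt2)k-3$ points. This proves the second statement of Proposition \ref{prop:scores}.

\section{Conclusion}\label{sec:conclusion}

Influence scores were designed for single observations, but at the target slope they determine the number of deletions needed to reach it up to the optimal factor $1+\sqrt2$. This bracket costs only one extra sort. Beyond the scores, the most influential subset of any fixed size can be found exactly in quasilinear time, and $\kappa$ can be approximated to any fixed relative accuracy in almost linear time. The last two algorithms have large constants, and we have not implemented them. Observations that coincide in both coordinates are excluded throughout. We do not know whether the time in Proposition \ref{prop:approx} can be reduced to $\cO(n\log n)$ for every fixed $\varepsilon$.

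\clearpage
\appendix
\section*{Supplementary material}

\subsection*{Proof of Proposition \ref{prop:sqrt}}

We show by induction on the integer $k\ge0$ that every point set $V$ with $D\le k^2/2$ has a subset $S$ with $|S|\le k$ and $D(V\setminus S)\le0$. There is nothing to prove if $D\le0$, so assume $D\ge1$ and hence $k\ge1$.

Let $t=\lfloor n/2\rfloor$. Let $Q$ be the set of points with both ranks at most $t$, and $P$ the set with both ranks larger than $t$. Write $q=|Q|$ and $p=|P|$. Each of the other two quadrants contains $t-q$ points, so $p=q+n-2t\in\{q,q+1\}$. All pairs between these two other quadrants are discordant, so their union $M$ satisfies
\[
D(M)\le2\binom{t-q}{2}-(t-q)^2\le0 .
\]
All pairs between $P$ and $Q$ are concordant, and therefore
\begin{equation}\label{eq:quadrants}
D(V\setminus P)+D(V\setminus Q)=D+D(M)-pq\le D-pq .
\end{equation}

\emph{Case 1: $q=0$.} Then $p\le1\le k$, and deleting $P$ leaves $M$.

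\emph{Case 2: $1\le q\le p\le k$.} We have
\[
\tfrac12(k-p)^2+\tfrac12(k-q)^2=\tfrac12k^2-pq+\tfrac12(k-p-q)^2\ge D-pq .
\]
Choose $A\in\{P,Q\}$ to minimize $D(V\setminus A)-(k-|A|)^2/2$. By Equation \ref{eq:quadrants}, this minimum is nonpositive. Delete $A$ and apply the induction hypothesis to $V\setminus A$ with $k-|A|$.

\emph{Case 3: $p>k$.} Then $q\ge k$. Define
\[
f(S)=D-D(V\setminus S)-\tfrac12|S|^2=\sum_{i\in S}\big(D_i-\tfrac12\big)-2c(S),
\]
where the second form follows from Equation \ref{eq:delete}. Equation \ref{eq:quadrants} gives $f(P)+f(Q)\ge D-(p-q)^2/2>0$. Choose $A\in\{P,Q\}$ with $f(A)>0$, and for $i\in A$ put
\[
m_i=D_i-\tfrac12-2\,\#\{j\in A\setminus\{i\} : j\preceq i\}.
\]
Then $f(S)\ge\sum_{i\in S}m_i$ for every $S\subseteq A$, with equality for $S=A$. Let $S$ consist of the $k$ points of $A$ with the largest $m_i$. Then $f(S)\ge kf(A)/|A|>0$, so $D(V\setminus S)<D-k^2/2\le0$. This completes the induction. The second inequality of the proposition holds because $2D=\tau n(n-1)$.

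Each round of this construction takes $\cO(n\log n)$ time by merge sort, and only Case 2 leads to another round. Start every round with $k=\lceil\sqrt{2D}\,\rceil$ for the current value of $D$, which never increases the budget. In Case 2, the minimum is at most the average of the two candidates, so
\[
D(V\setminus A)\le\tfrac12(D-pq)+\tfrac14\big|(k-p)^2-(k-q)^2\big|\le\tfrac12(D+k).
\]
This is at most $3D/4$ when $D\ge16$. Once $D<16$ we have $k\le6$, and $k$ decreases in every round. There are thus $\cO(\log n)$ rounds. Sharpness was shown in Section \ref{sec:tight}. \qed

\subsection*{Proof of Proposition \ref{prop:scores}}

If a $k$-set $S$ reaches the target, Equation \ref{eq:delete} gives
\[
D\le\sum_{i\in S}D_i-D(S)\le D_{(1)}+\dots+D_{(k)}+\binom k2 ,
\]
so $k\ge k_0$. Conversely, let $S$ consist of the $k_0$ points with the largest scores. Then $D(V\setminus S)\le\binom{k_0}2+D(S)\le k_0^2$. If $S$ does not reach the target, Proposition \ref{prop:sqrt} applied to $V\setminus S$ completes it with at most $\lceil\sqrt2k_0\rceil$ further points. The second statement was proved in Section \ref{sec:twins}. \qed

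\subsection*{Proof of Proposition \ref{prop:dichotomy}}

We compare tuples in $C_1\times\dots\times C_j$ entry by entry, using $\preceq$. The larger of two points of a chain has the larger value in both coordinates, and strict inequalities between coordinates are preserved under maxima and minima. Hence the entrywise maximum $\vee$ and minimum $\wedge$ of realizations are again realizations. Closure properties of this kind were used for pattern matching in unions of monotone sequences by \citet{guillemot2014}.

\emph{Step 1: computing $E$.} Let $\lambda(s)$ be the least realization in which all labels following $j+1$ in the $u$-order have $u$-coordinate larger than $s$. Define $\mu(s)$ in the same way for $v$. By closure under $\wedge$, each exists as soon as some realization meets its condition. Both are nondecreasing in $s$.

Suppose that $e$ has a witness $\sigma$. Then $\lambda(u_e)$ and $\mu(v_e)$ exist, and
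\[
\sigma^e=\lambda(u_e)\vee\mu(v_e)
\]
is a realization with $\sigma^e\preceq\sigma$. The extended pattern places lower and upper bounds $u_e$ and $v_e$ on the coordinates of a witness. The tuple $\sigma^e$ satisfies the lower bounds by construction, and the upper bounds because $\sigma$ does. So $e$ has a witness if and only if $\sigma^e$ exists and is a witness.

We compute all $\lambda(s)$ in one sweep over increasing $s$. Keep a pointer in each chain, initially at its least point. Every required inequality says that a coordinate of some entry $h$ exceeds $s$ or exceeds the same coordinate of another entry. Whenever one fails, advance pointer $h$. The failed inequality would also fail for every larger tuple with the same entry $h$, so the pointers never pass $\lambda(s)$. When no inequality fails, they equal $\lambda(s)$. If a pointer leaves its chain, then $\lambda$ does not exist from this $s$ on. There are at most $kn$ advances, and each check takes $\cO(k^2)$ time. Treating $\mu$ in the same way, we obtain $E$ and all $\sigma^e$ in $\cO(k^3n)$ time.

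\emph{Step 2: chains or an antichain.} Scan $E$ by increasing $u$. Append each point to the first chain whose last point is lower, opening a new chain if there is none. A point placed in chain $\ell>1$ lies below and to the right of the current last point of chain $\ell-1$. Following these links, we find an antichain $A\subseteq E$ of size $2k^2$ as soon as chain number $2k^2$ is opened. If this never happens, we have the first outcome. The scan takes $\cO(k^2n)$ time.

\emph{Step 3: merging the witnesses.} Suppose that we found $A$. Call a point $z$ \emph{high} if $e\preceq z$ for some $e\in A$, and \emph{low} otherwise. If $z$ is high and $z\preceq z'$, then $z'$ is high. So $\sigma^e_h$ is high exactly when $\lambda(u_e)_h$ or $\mu(v_e)_h$ is high.

Traverse $A$ by increasing $u$, and hence by decreasing $v$. Then $\lambda(u_e)_h$ is high on a final segment of $A$, and $\mu(v_e)_h$ is high on an initial segment. Each label thus switches between high and low at most twice. This cuts $A$ into at most $2j+1<2k$ runs without a switch. We can therefore choose $I\subseteq A$ with $|I|=k$ on which each label is always high or always low. Put
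\[
z_h=\max_{e\in I}\sigma^e_h\quad\text{for low labels},\qquad z_h=\min_{e\in I}\sigma^e_h\quad\text{for high labels}.
\]
The point $z_h$ is one of the $\sigma^e_h$, so it lies in $C_h$ and has the type of its label.

We claim that the $z_h$ are distinct, and that discordant labels give discordant points. Two labels of the same type take their points from a single realization, namely $\bigvee_{e\in I}\sigma^e$ or $\bigwedge_{e\in I}\sigma^e$, so the claim holds for them. Let $g$ be low and $h$ be high. Then $z_h\preceq z_g$ is impossible, and in particular $z_g\ne z_h$. If $z_g\preceq z_h$, then $\sigma^e_g\preceq z_g\preceq z_h\preceq\sigma^e_h$ for $e\in I$, so the labels are concordant. This proves the claim.

Next, let $h$ be discordant with $j+1$ and let $e\in I$, so that $\sigma^e_h$ and $e$ are incomparable. We show that $z_h$ and $e$ are incomparable too.
\begin{itemize}
\item If $h$ is low, then $e\preceq z_h$ is impossible by definition, and $z_h\preceq e$ would give $\sigma^e_h\preceq e$.
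\item If $h$ is high, then $e\preceq z_h$ would give $e\preceq\sigma^e_h$. Also, $z_h\preceq e$ would give $e'\preceq z_h\preceq e$ for some $e'\in A$. As $A$ is an antichain, this forces $z_h=e$, which has just been excluded.
\end{itemize}

Let $S$ consist of $z_1,\dots,z_j$ and $k-j$ other points of $I$. The $z_h$ contribute at least $F_0$ to $F(S)$. The added points are pairwise discordant, and each has weight $\omega$ and is concordant with at most $\gamma$ of the $z_h$. Hence $F(S)\ge F_0+(k-j)(\omega-\gamma)$. \qed

\subsection*{Proof of Proposition \ref{prop:exact} and Corollary \ref{cor:exact}}

Let $S^*$ maximize $F$. Order its points as $e_1,\dots,e_k$ so that, for each $j$, the point $e_{j+1}$ maximizes
\[
g_j(e)=w_e-\#\{h\le j : e_h\text{ is concordant with }e\}
\]
over $S^*\setminus\{e_1,\dots,e_j\}$. Suppose that the algorithm visits a state realized by $(e_1,\dots,e_j)$, as it does for $j=0$. For the extension given by the weight and position of $e_{j+1}$, we have $e_{j+1}\in E$ and $\omega-\gamma=g_j(e_{j+1})$.

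In the first case of Proposition \ref{prop:dichotomy}, one of the chains contains $e_{j+1}$, so the algorithm visits a state realized by $(e_1,\dots,e_{j+1})$. In the second case it records a set $S$ with
\[
F(S)\ge F_0+(k-j)g_j(e_{j+1})\ge F_0+\sum_{\ell>j}g_j(e_\ell)\ge F(S^*).
\]
If the second case never occurs along this branch, we arrive at a state of depth $k$ whose realizations all have value $F(S^*)$. The pointer method above finds one of them. In either case an optimal set is recorded.

A state has at most $k^2L$ extensions, each producing fewer than $2k^2$ states. This gives the running time. For $w_i=D_i/2$ we can take $L\le2k$ by Section \ref{sec:weights}.

For the first part of the corollary, compute the scores once and try $k=1,2,\dots$ until $\min_S D(V\setminus S)\le0$. For the second part, the largest value of $\betah(V\setminus S)$ is one of the $\binom n2$ absolute slopes, and we locate it by binary search over their ranks. \citet{raymaekers2022} compute the absolute slope $b$ of any given rank in $\cO(n\log n)$ expected time. Proposition \ref{prop:exact}, which does not use $D>0$, then finds a $k$-set with $\betah(V\setminus S)\ge b$ if there is one. The value $b=0$ needs no test, and $b=\infty$ is replaced by a number exceeding all finite absolute slopes. There are $\cO(\log n)$ steps. \qed

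\subsection*{Proof of Proposition \ref{prop:approx}}

We first construct the pruned subsample. The splitting of rectangles along a binary tree is borrowed from \citet{aronov2010}, and controlling the probability for each point separately is in the spirit of \citet{varadarajan2010}.

\begin{lemma}\label{lem:sample}
Consider at most $n$ colored points. Let $0<\delta\le1$ and $1/\delta\le m\le k$. Let $X_0$ contain each point independently with probability $\rho=m/k$. In $\cO(n\log^2n+mn\log n)$ expected time we can compute $X\subseteq X_0$ with the following properties.
\begin{enumerate}
\item For every point $i$, $\Pr(i\notin X\mid i\in X_0)\le2\lceil\log_2n\rceil e^{-\delta^2m/3}$.
\item If $B$ is the set of all points of one color in an axis-parallel rectangle and $|B|\le k$, then $|X\cap B|\le\rho|B|+6\delta m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Treat each color separately. Halve its points recursively by vertical lines to obtain a binary tree. Consider a node other than the root, the line that splits its parent, and a point $i$ of the node. From the points of the node that are closer to this line than $i$, form two lists: those above $i$ by increasing $v$, and those below $i$ by decreasing $v$. We discard $i\in X_0$ if, at some node, one of its lists has an initial segment of length $\ell\le k$ with more than $\rho\ell+\delta m$ points of $X_0$. The remaining points form $X$.

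The lists do not depend on $X_0$ and do not contain $i$. Let $N_\ell$ count the points of $X_0$ among the first $\ell$ entries of a list. Doob's inequality for the submartingale $(1+\delta)^{N_\ell-\rho\ell}$ gives
\[
\Pr\Big(\max_{\ell\le k}(N_\ell-\rho\ell)>\delta m\Big)\le e^{-m((1+\delta)\ln(1+\delta)-\delta)}\le e^{-\delta^2m/3}.
\]
Each point has at most $2\lceil\log_2n\rceil$ lists, which proves the first property.

The second property is trivial if $|B|\le1$. Otherwise, take the lowest node containing $B$. Its dividing line crosses the rectangle. Let $B'$ be the part of $B$ in one child, and let $i$ be the point of $X\cap B'$ farthest from the line, if there is one. The entries of the two lists of $i$ that lie within the vertical range of the rectangle form initial segments. These segments are contained in $B'$, and they contain all other points of $X\cap B'$. Since $i$ was not discarded, $|X\cap B'|\le1+\rho|B'|+2\delta m$. Now add the bounds for the two children and use $\delta m\ge1$.

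For the computation, keep the points of a node in a doubly linked list sorted by $v$, and remove them by decreasing distance from the line. Testing a point of $X_0$ just before its removal takes $\cO(k)$ time. The expected value of $k|X_0|$ is at most $mn$, and the time bound follows.
\end{proof}

\begin{lemma}\label{lem:additive}
Fix an integer $r\ge2$ and let $w_i=D_i/2$. For any $k\le n$ we can compute, in $n(\log n)^{\cO(\log\log\log n)}$ expected time, a $k$-set $S$ such that
\[
F(S)\ge\max_{|S'|=k}F(S')-Ck^2/r
\]
with probability at least $1/2$. The constant $C$ is absolute, and the constant in the running time depends only on $r$.
\end{lemma}

\begin{proof}
We may assume $n\ge16$. Put $\delta=r^{-4}$ and $m=\lceil C_0r^9\ln\ln n\rceil$. We take the absolute constant $C_0\ge1$ so large that
\begin{equation}\label{eq:m}
7r^2/m\le\tfrac14\qquad\text{and}\qquad2m\lceil\log_2n\rceil e^{-\delta^2m/3}\le\tfrac14 .
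\end{equation}
This is possible because $\delta^2m\ge C_0r\ln\ln n$. Note that $m^{\cO(m)}n$ is within the claimed time. If $k\le m$ we use Proposition \ref{prop:exact}, so let $k>m$. In the error terms below, all implied constants are absolute.

\emph{Step 1: rounding the weights.} As in Section \ref{sec:weights}, discard the points of weight at most $\theta-k$. Lower every weight above $\theta+k$ to $\theta+k$. Call the new objective $F'$ and the total amount of lowering $\Delta$. Then $F\le F'+\Delta$, with equality for sets that contain all lowered points. Every $k$-set contains a point of weight at most $\theta$, and exchanging it for a missing lowered point increases $F'$. An approximate maximizer of $F'$ can thus be turned into one of $F$ with no larger error.

Let $\omega_i\in[0,2]$ be $(w_i-\theta+k)/k$, computed from the new weights and rounded down to a multiple of $1/r$. We regard its at most $2r+1$ values as colors. For a nonempty set $Y$, let $\omega(Y)=\sum_{i\in Y}\omega_i$ and
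\[
\Phi(Y)=\frac{\omega(Y)}{|Y|}-\frac{c(Y)}{|Y|^2}.
\]
On $k$-sets, $F'$ differs from $k(\theta-k)+k^2\Phi$ by at most $k^2/r$. Let $S^*$ be a $k$-set maximizing $\Phi$. It suffices to find a $k$-set $S$ with $\Phi(S)\ge\Phi(S^*)-\cO(1/r)$.

\emph{Step 2: solving the subsample.} Draw $X_0$ and $X$ as in Lemma \ref{lem:sample}. Let $Y$ maximize $\Phi$ over the subsets of $X$ whose size $m'$ satisfies $|m'-m|\le m/r$. If there is no such subset, return any $k$-set. For each $m'$, this maximization is an instance of Equation \ref{eq:F} with weights $m'\omega_i$. Proposition \ref{prop:exact} therefore finds $Y$ in $m^{\cO(m)}n$ time.

Put $Y^*=X_0\cap S^*$. The variables $|Y^*|$, $\omega(Y^*)$ and $c(Y^*)$ have means $m$, $\rho\,\omega(S^*)$ and $\rho^2c(S^*)$. Their variances are at most $m$, $4m$ and $\rho^2k^2+\rho^3k^3\le2m^3$, the last because disjoint pairs are sampled independently. By Chebyshev's inequality they lie within $m/r$, $m/r$ and $m^2/r$ of their means, except with probability at most $7r^2/m$. By the first property in Lemma \ref{lem:sample}, the probability that $Y^*\not\subseteq X$ is at most $2m\lceil\log_2n\rceil e^{-\delta^2m/3}$. By Equation \ref{eq:m}, with probability at least $1/2$ the set $Y^*$ is a candidate for $Y$ and
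\[
\Phi(Y)\ge\Phi(Y^*)\ge\Phi(S^*)-\cO(1/r).
\]

\emph{Step 3: returning to the full data.} Let $m'=|Y|$. Cut the plane into $r$ vertical and $r$ horizontal strips, each containing at most $2m'/r$ points of $Y$. A \emph{class} is the set of all points of one color in one cell of this grid, so there are at most $3r^3$ classes. For a class $B$, put $\pi_B=|Y\cap B|/m'$. Take $\min(|B|,\lfloor k\pi_B\rfloor)$ points from each class, and add arbitrary points retained in Step 1 to obtain a $k$-set $S$.

If $|B|<k\pi_B$, the second property in Lemma \ref{lem:sample} gives $|B|/k\ge(m'/m)\pi_B-6\delta$. Otherwise $|S\cap B|/k\ge\pi_B-1/k\ge\pi_B-\delta$. In both cases
\[
|S\cap B|/k\ge(1-1/r)\pi_B-6\delta .
\]
The class distributions of $S$ and $Y$ thus have total variation distance at most $1/r+18r^3\delta=19/r$.

For any set, $\Phi$ is the expectation of $\omega_i-\frac12\mathbf 1\{i,j\text{ concordant}\}$ over two independent uniform draws $i,j$ from it. This bounded quantity is determined by the classes of $i$ and $j$, unless they share a strip. For draws from $Y$, they share a strip with probability at most $4/r$. We can couple the draws from $S$ and from $Y$ so that both classes agree, except with probability at most $38/r$. Hence $|\Phi(S)-\Phi(Y)|=\cO(1/r)$, which proves the lemma.
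\end{proof}

We can now prove the proposition. Let $r\ge2$ be an integer, to be chosen below. Compute $k_0$, so that $k_0\le\kappa\le3k_0$ by Proposition \ref{prop:scores}. If $k_0\le r$, Corollary \ref{cor:exact} solves the problem exactly. Otherwise, apply Lemma \ref{lem:additive} for each of the sizes
\[
k=\min\big(n-1,\lceil(1+\ell/r)k_0\rceil\big),\qquad\ell=0,\dots,2r .
\]
Complete each resulting set, if necessary, by applying Proposition \ref{prop:sqrt} to the remaining points. Repeat all of this $\lceil\log_2n\rceil$ times independently and return the smallest completed set. It always reaches the target, and the running time is as claimed.

One of the sizes tried satisfies $\kappa\le k\le\kappa+k_0/r+1\le(1+2/r)\kappa$. Some set of exactly this size reaches the target. Indeed, for $|R|\ge2$ the average of $D(R\setminus\{i\})$ over $i\in R$ equals $(1-2/|R|)D(R)$, so an optimal set can be enlarged one point at a time while still reaching the target.

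Recall that $D(V\setminus S)=D-\binom k2-2F(S)$. With probability at least $1-1/n$, one of the runs for this $k$ therefore gives $D(V\setminus S)\le2Ck^2/r$. Its completion has at most
\[
k+2k\sqrt{C/r}+1\le\big(1+\cO(r^{-1/2})\big)\kappa
\]
points, where we used $\kappa>r$. Taking $r$ to be a sufficiently large multiple of $\lceil\varepsilon^{-2}\rceil$ finishes the proof. \qed

\end{document}
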